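\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\Lip}{\mathscr L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Collision Risks at the Sampling Cost of a Single Agent]{Compositional Bounds on Collision Risks of Autonomous Vehicles at the Sampling Cost of a Single Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many simulated transitions are needed to bound the collision risk of $M$ interconnected, heterogeneous, stochastic autonomous vehicles with black-box dynamics. At fixed accuracy and confidence, the small-gain method of Lavaei, Di Lillo, Censi and Frazzoli prescribes order $M^2\ln M$ transitions to bound the probability that all agents collide together. For any $m$, we bound the probability that at least $m$ agents collide together within $T$ steps, using
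$O\big(\eta^{-1}(MT/(m\varepsilon))^{d+1}\ln(2/\beta)\big)$
transitions \emph{in total}. Here $d$ is the dimension of an agent together with its neighbors. When $m$ is proportional to $M$, this number does not depend on $M$. With confidence $1-\beta$, our bound is valid and at most $(1+\eta)R^*+\varepsilon$, where $R^*$ is the best linear risk bound given by sub-barrier certificates that meet the small-gain condition with margin $\eta$. We assume resettable simulators, bounded state sets, bounded linear templates with Lipschitz one-step conditions, and collision levels and interaction gains fixed in advance. For $\varepsilon\le\eta^2/12$ and $\beta\le1/20$, the rate is optimal in the worst case (allowing dependence between the agents' noises if $m\ge2$), and returning the certificates themselves costs $M$ times more. We also give a composition rule without a small-gain condition, which is sharp to first order for $m=1$, and a product certificate that yields exponentially small risks for independent noises.
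\end{abstract}

\maketitle

\section{Introduction}

An operator or insurer of a fleet of autonomous vehicles (AVs) needs a reliable bound on the probability of a collision. Two obstacles stand in the way. A closed-loop vehicle is usually available only as a simulator, and a fleet is too large to be analyzed as one system. Compositional data-driven methods meet both obstacles by certifying each vehicle from its own simulations and combining the results. Their cost is then the sum of the costs of all vehicles. We show that this sum can be avoided, even when no two vehicles are alike.

Barrier certificates bound the probability of reaching an unsafe set by a supermartingale argument \cite{Kushner,Prajna}. For black-box stochastic systems they were constructed in \cite{Salamati} from the scenario bounds of \cite{Esfahani}. The sample sizes were later reduced by wait-and-judge and repetitive schemes \cite{Wait,Repetitive}. Other guarantees use kernel embeddings \cite{Schon} or samples of an unknown disturbance \cite{Wu}. For networks, local certificates are combined by small-gain or dissipativity arguments, from models \cite{Anand} or from data \cite{Source,Dissipativity,Zaker,Alavi}; see the survey \cite{Survey}. The compositional data-driven methods known to us construct a certificate for every distinct subsystem, so their total data grow at least linearly with the number of such subsystems.

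Our main contribution, Theorem~\ref{Thm:main}, bounds the risk of the whole network with the order of data that \emph{one} agent requires in such a method. The starting observation is that the risk bound needs the local certificates only to exist, and depends on them only through a sum of optimal values. We estimate this sum by examining many random agents coarsely and a few of them finely. The theorem assumes bounded state sets, bounded linear templates, known Lipschitz constants, and prescribed collision levels and interaction gains.

The closest work is that of Lavaei, Di Lillo, Censi and Frazzoli \cite{Source}, whose Theorems~5.1 and~6.1 together give a data-driven risk bound. We improve on it in three directions.

First, we reduce the data. For $M$ agents, accuracy $\xi$ in each one-step condition and overall confidence $1-\beta$, the sample sizes in \cite{Source} add up to order $M^2\beta^{-1}\ln(M/\beta)\,\xi^{-(d+2)}$, where $d$ is the dimension of an agent together with its neighbors. We need order $\ln(2/\beta)\,\xi^{-(d+2)}$, and only $\ln(2/\beta)\,\xi^{-(d+1)}$ when the small-gain margin and the relative error are fixed.

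Second, we prove matching lower bounds. In the parameter range of Theorem~\ref{Thm:lower}, no procedure with our guarantee can improve on the latter rate, whether or not it uses certificates. A procedure that returns equally accurate certificates from the given templates for all agents needs $M$ times more data. The gain therefore cannot be obtained by refining the agent-by-agent analysis.

Third, we sharpen the composition step. The collision set in \cite[Theorem~6.1]{Source} is the product of the local collision sets, so that theorem concerns all agents colliding at once. We treat any number $m$ of colliding agents. For $m=1$ we determine, to first order, the best bound that the constants of the local certificates imply. For independent noises, bounded certificates and equal collision levels, we replace the small-gain bound by one that decays exponentially in $m$.

Several of our tools are borrowed. The telescoping estimator is multilevel Monte Carlo \cite{Giles}, which was applied to expectations of maxima in \cite{GilesGoda}. The removal of a logarithmic factor by adaptive resampling is inspired by median elimination \cite{EvenDar}; see \cite{Zheng} for adaptive sampling of noisy constraints. Helly's theorem is used as in scenario optimization \cite{Calafiore}, and the metric median of means comes from \cite{Nemirovski,Hsu}. The lower bounds follow the change-of-measure method for bandits \cite{Mannor}.

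Section~\ref{Sec:problem} describes the problem and Section~\ref{Sec:SBC} recalls the certificates. Sections~\ref{Sec:one} and~\ref{Sec:all} estimate optimal values for one agent and for all agents. Section~\ref{Sec:comp} contains the main theorem and the lower bounds. Section~\ref{Sec:relaxed} drops the small-gain condition, and Section~\ref{Sec:det} treats deterministic agents. The platoon of \cite{Source} serves as a running example. The proofs are collected in the Appendix.

\section{Problem Description}\label{Sec:problem}

\subsection{Preliminaries and Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $[y]_+=\max\{y,0\}$, and $\one$ for a vector of ones. Inequalities and maxima of vectors are componentwise. The distance from a number $y$ to an interval $I$ is $\dist(y,I)$. All sets and maps are Borel. The letter $C$ denotes an absolute constant that may change from line to line.

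\subsection{Stochastic (Multi-)Agent AVs}

\begin{definition}
A multi-agent AV consists of agents $\mathcal A_1,\dots,\mathcal A_M$. Agent $\mathcal A_i$ has a state set $X_i\subseteq\R^{n_i}$, a nonempty initial set $X_{0_i}\subseteq X_i$, a collision set $X_{c_i}\subseteq X_i$, and neighbors $\mathcal N_i\subseteq\{1,\dots,M\}\setminus\{i\}$. It evolves in $X_i$ according to
\[
x_i(k+1)=f_i\big(x_i(k),w_i(k),\varsigma_i(k)\big),\qquad w_i=(x_j)_{j\in\mathcal N_i}.
\]
The noise vectors $(\varsigma_1(k),\dots,\varsigma_M(k))$, $k\ge0$, are i.i.d. Their components may be dependent unless we say otherwise.
\end{definition}

Put $z_i=(x_i,w_i)$ and $Z_i=X_i\times\prod_{j\in\mathcal N_i}X_j$. For a horizon $T\ge1$ and $1\le m\le M$, the \emph{collision risk of order $m$} is
\[
\delta_m=\sup_{x(0)\in\prod_iX_{0_i}}\PP\Big\{\exists k\in\{1,\dots,T\}:\ x_i(k)\in X_{c_i}\text{ for at least $m$ indices }i\Big\}.
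\]
Thus $\delta_1$ is the risk of any collision, and $\delta_M$ is the risk bounded in \cite[Theorem~6.1]{Source}.

The sets and the neighbors are known, while the maps $f_i$ and the noise law are unknown. A \emph{query} selects an agent $i$ and a point $z\in Z_i$, and returns $f_i(z,\varsigma_i)$ for a fresh noise sample. The method of \cite{Source} also resets each agent repeatedly to the same point. In addition, we let queries depend on earlier answers. We count only queries, and assume that convex programs are solved exactly.

\medskip\noindent{\bf Case Study: Vehicle Platooning.}
The platoon of \cite{Source} has $M=100$ vehicles and horizon $T=100$. Each vehicle reacts to its predecessor, so $\mathcal N_1=\emptyset$ and $\mathcal N_i=\{i-1\}$ for $i\ge2$.

\section{(Sub-)Barrier Certificates}\label{Sec:SBC}

The next definition is that of \cite{Source}, except that we allow $\gamma_i=0$ and $\kappa_i\ge1$.

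\begin{definition}
A function $\B_i:X_i\to[0,\infty)$ is a sub-barrier certificate (SBC) for $\mathcal A_i$, with constants $\lambda_i,\kappa_i>0$ and $\gamma_i,\alpha_i,\rho_i,\psi_i\ge0$, if
\begin{gather}
\B_i\ge\alpha_i\|x_i\|^2\text{ on }X_i,\qquad \B_i\le\gamma_i\text{ on }X_{0_i},\qquad \B_i\ge\lambda_i\text{ on }X_{c_i},\notag\\
\EE\,\B_i(f_i(x_i,w_i,\varsigma_i))\le\kappa_i\B_i(x_i)+\rho_i\|w_i\|^2+\psi_i\quad\text{on }Z_i.\label{Eq:drift}
\end{gather}
We call $\lambda_i$ the collision level and $\rho_i$ the interaction gain.
\end{definition}

Certificates yield probabilities through the following classical bound \cite{Kushner}. It is the maximal inequality for the nonnegative supermartingale $V_k(x(k))+\sum_{l>k}c_l$.

\begin{lemma}\label{Lem:Ville}
Let $V_0,\dots,V_T$ be nonnegative functions on $\prod_iX_i$, and let $c_1,\dots,c_T\ge0$. Suppose that $\EE[V_k(x(k))\mid x(k-1)]\le V_{k-1}(x(k-1))+c_k$ for $1\le k\le T$. Then, for every $\lambda>0$,
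\[
\PP\Big\{\max_{1\le k\le T}V_k(x(k))\ge\lambda\Big\}\le\frac{V_0(x(0))+\sum_kc_k}{\lambda}.
\]
\end{lemma}

Let $\bar\rho_i=\sum_{j:\,i\in\mathcal N_j}\rho_j$. We say that a family of SBCs has \emph{margin} $\eta>0$ if
\begin{equation}\label{Eq:SG}
\kappa_i+\frac{\bar\rho_i}{\alpha_i}\le\frac1{1+\eta},\qquad i=1,\dots,M,
\end{equation}
where $0/0=0$. The small-gain condition of \cite{Source} says that this holds for some $\eta>0$. In that case Lemma~\ref{Lem:Ville} applies to the barrier certificate $\sum_i\B_i$ and gives the linear bound
\begin{equation}\label{Eq:Rm}
\delta_m\le R_m:=\frac1{\lambda_{(m)}}\sum_{i=1}^M(\gamma_i+T\psi_i),
\end{equation}
where $\lambda_{(m)}$ is the sum of the $m$ smallest $\lambda_i$. The expression used in \cite[Theorem~3.2]{Source} lies between $1-e^{-R_M}$ and $R_M$, so it differs from $R_M$ by at most $R_M^2/2$.

\medskip\noindent{\bf Case Study (continued).}
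After division by the collision level, the constants reported in \cite{Source} are
\begin{equation}\label{Eq:case}
\lambda_i=1,\quad\gamma_i=10^{-2},\quad\psi_i=10^{-5},\quad\kappa_i=0.99,\quad\rho_i/\alpha_j=0.009,
\end{equation}
and the reported polynomial is at most $9/4$ on the state set. They give $R_M=0.011$. We take these numbers as given: our statements on the example apply to any platoon that has such SBCs.

\section{Data-Driven Evaluation of One Agent}\label{Sec:one}

We use templates $\B_i(q,x_i)=q^\top\phi_i(x_i)$, where $\phi_i:X_i\to\R^r$ is bounded and $q$ ranges over a nonempty compact convex set $\Theta_i$. Linear conditions that do not involve $f_i$, such as $\B_i\ge\lambda_i$ on $X_{c_i}$, can be built into $\Theta_i$. Let
\[
\gamma_i(q)=\sup_{X_{0_i}}\B_i(q,\cdot),\qquad u_i(z)=\EE\,\phi_i(f_i(z,\varsigma_i)),\qquad h_i(q,z)=q^\top u_i(z).
\]
The unknown function $h_i$ is the left side of \eqref{Eq:drift}. We compare it with a known \emph{supply} $s_i(q,z)$, which is affine in $q$ and will be chosen in Sections~\ref{Sec:comp} and~\ref{Sec:relaxed}.

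\begin{assumption}\label{As}
There are known constants $d\ge2$, $H\ge1$, $D,\Lip>0$ and $\mathcal Q\ge0$ such that, for all $i$ and $q\in\Theta_i$:
\begin{itemize}
\item[(i)] $Z_i$ lies in a cube of side $D$ and dimension at most $d$;
\item[(ii)] $0\le\B_i(q,\cdot)\le H$, $|s_i(q,\cdot)|\le H$, and $\Var\B_i(q,f_i(z,\varsigma_i))\le\mathcal Q$ for $z\in Z_i$;
\item[(iii)] $h_i(q,\cdot)$ and $s_i(q,\cdot)$ are $\Lip$-Lipschitz with respect to $\|\cdot\|_\infty$.
\end{itemize}
\end{assumption}

For our supplies, and for bounded state and coefficient sets, this follows from the Lipschitz assumption of \cite{Source}. One may always take $\mathcal Q=H^2$.

Fix weights $a_i,b_i\ge0$ with $a_i+b_i>0$. For $t\ge1$ consider the robust optimization program
\[
\textbf{ROP:}\qquad v_i(t)=\min_{q\in\Theta_i}\Big\{a_i\gamma_i(q)+b_i\sup_{z\in Z_i}\big[h_i(q,z)/t-s_i(q,z)\big]_+\Big\}.
\]
The objective is convex and lower semicontinuous, so the minimum is attained. The value does not increase with $t$. For the rest of the paper fix $\eta\in(0,1]$, and put
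\[
I_i=\Big[\frac{v_i(1+\eta)}{a_i+b_i},\ \frac{v_i(1)}{a_i+b_i}\Big]\subseteq[0,2H].
\]
We only need a number close to this interval. This allows us to estimate $h_i$ with a relative error, which is cheaper than an absolute one.

Fix an agent, drop its index, and scale the weights so that $a+b=1$. For an accuracy $\xi\in(0,2H]$, set
\[
\sigma=\frac{\xi}{2\eta},\qquad\tau=\frac{\ln(1+\eta)}2,\qquad\tau_j=\frac{\tau}{4(j+1)^2},\qquad\beta_j=\frac{2^{-j}}{32(r+1)}.
\]
Let $U=\{u\in\R^r:q^\top u\ge0\text{ for all }q\in\Theta\}$. This set contains $u(z)$ and all averages of values of $\phi$. It carries the pseudometric
\[
\Delta_\sigma(u,u')=\max_{q\in\Theta}\Big|\ln\frac{q^\top u+\sigma}{q^\top u'+\sigma}\Big|.
\]
Split the cube containing $Z$ into $\lceil4\Lip D/\xi\rceil$ equal parts along each axis. Choose one point of $Z$ in each subcube that meets $Z$. Call the resulting set $\mathcal Z$, and put $K=|\mathcal Z|$ and $J=1+\lceil\log_2K\rceil$. For $z\in\mathcal Z$ and $0\le j\le J$, Lemma~\ref{Lem:mean} in the Appendix provides an estimate $\hat u_j(z)\in U$ with
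\begin{equation}\label{Eq:est}
\PP\big\{\Delta_\sigma(\hat u_j(z),u(z))>\tau_j\big\}\le\beta_j.
\end{equation}
The queries for an estimate are made only when it is first read.

Let $\hat h(q,z)=e^{-\tau}(q^\top\hat u_0(z)+\sigma)-\sigma$. The scenario optimization program on $S\subseteq\mathcal Z$ is
\[
\textbf{SOP:}\qquad\hat v(S)=\min_{q\in\Theta}\Big\{a\gamma(q)+b\max_{z\in S}\big[\hat h(q,z)-s(q,z)\big]_+\Big\},
\]
where an empty maximum is zero. Every $S$ has a \emph{basis}, that is, a subset $S'$ with $|S'|\le r+1$ and $\hat v(S')=\hat v(S)$. Indeed, for $S\neq\emptyset$ the convex sets
\[
\big\{q\in\Theta:\ a\gamma(q)+b[\hat h(q,z)-s(q,z)]_+<\hat v(S)\big\},\qquad z\in S,
\]
have no common point. By Helly's theorem, the same holds for at most $r+1$ of them. Algorithm~\ref{Alg:one} spends accurate estimates only on bases.

\begin{algorithm}[ht]
\caption{Evaluation of one agent at accuracy $\xi$}\label{Alg:one}
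\begin{algorithmic}[1]
\STATE Set $S=\mathcal Z$ and read $\hat u_0(z)$ for all $z\in\mathcal Z$.
\STATE Solve the SOP on $S$ and select a basis $S'$.
\STATE For $j=1,\dots,J$ in turn, read $\hat u_j(z)$ for all $z\in S'$. A point $z$ \emph{fails test $j$} if $\Delta_\sigma(\hat u_j(z),\hat u_{j-1}(z))>\tau_j+\tau_{j-1}$. As soon as a point fails, remove it from $S$ and go to Step 2.
\STATE Return $\hat v(S)$.
\end{algorithmic}
\end{algorithm}

Its cost is measured by
\begin{equation}\label{Eq:N}
N(\xi)=r^2\ln(2r)\,\Gamma(\xi)\Big(\frac{H+\Lip D}{\xi}\Big)^d,\qquad
\Gamma(\xi)=\min\Big\{\frac H{\eta\xi},\ \frac H\xi+\frac{\mathcal Q}{\xi^2}\Big\}.
\end{equation}

\begin{lemma}\label{Lem:one}
Let Assumption~\ref{As} hold and let $\xi\in(0,2H]$. For a suitable absolute constant $C$, stop Algorithm~\ref{Alg:one} with output $0$ if it would exceed $C^dN(\xi)$ queries. Then its output $\hat v$ for agent $i$ satisfies $\PP\{\dist(\hat v,I_i)\le\xi\}\ge3/4$.
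\end{lemma}

From now on, Algorithm~\ref{Alg:one} includes this stopping rule.

\section{Data-Driven Evaluation of All Agents}\label{Sec:all}

Let $F(t)=\sum_iv_i(t)$ and $\omega=\sum_i(a_i+b_i)$. Given $\xi\in(0,H]$, put $\xi_\ell=2^{1-\ell}H$, and let $\ell^*$ be the least $\ell$ with $8\xi_\ell\le\xi$.

An \emph{audit of depth} $\ell\le\ell^*$ draws an agent $i$ with probability $(a_i+b_i)/\omega$ and sets $Y_0=0$. It then performs two steps for each $l=1,\dots,\ell$:
\begin{itemize}
\item let $y_l$ be the median of $12(\ell^*-l+1)+1$ independent runs of Algorithm~\ref{Alg:one} on agent $i$ at accuracy $\xi_l$;
\item let $Y_l$ be the point of $[Y_{l-1}-\xi_l,\,Y_{l-1}+\xi_l]$ nearest to $y_l$.
\end{itemize}
The audit returns $Y_\ell-Y_{\ell-1}$. Deep audits are expensive, but their outputs are small, so few of them are needed.

\begin{theorem}\label{Thm:all}
Let Assumption~\ref{As} hold, and let $\xi\in(0,H]$ and $\beta\in(0,1)$. Algorithm~\ref{Alg:all} makes at most $C^dN(\xi)\ln(2/\beta)$ queries in total, whatever the number of agents. Its output satisfies
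\[
\PP\big\{F(1+\eta)\le\hat F\le F(1)+\omega\xi\big\}\ge1-\beta.
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Evaluation of all agents at accuracy $\xi$}\label{Alg:all}
\begin{algorithmic}[1]
\STATE For each $\ell=1,\dots,\ell^*$, average the outputs of $12\cdot6^{\ell^*-\ell}$ audits of depth $\ell$. All audits are independent. Let $\hat Y$ be the sum of these averages.
\STATE Let $\tilde Y$ be the median of $2\lceil4\ln(1/\beta)\rceil+1$ independent copies of $\hat Y$.
\STATE Return $\hat F=\omega(\tilde Y+4\xi_{\ell^*})$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The agents are fixed and arbitrary. They are not assumed to be similar or to be drawn from a population. The confidence refers only to the simulated noise and to the random choices of the algorithm.
\end{remark}

\section{Compositionality Results for Multi-Agent AVs}\label{Sec:comp}

Fix interaction gains $\rho_i\ge0$ and collision levels $\lambda_i$, as is done in the case study of \cite{Source}. After a common rescaling we may assume $\lambda_i\ge1$. Suppose that $\B_i(q,\cdot)\ge\lambda_i$ on $X_{c_i}$ for all $q\in\Theta_i$.

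Let $R_m^*$ be the infimum of the bound $R_m$ in \eqref{Eq:Rm} over all families of SBCs $\B_i(q_i,\cdot)$, $q_i\in\Theta_i$, that have these $\lambda_i,\rho_i$ and margin $\eta$. The quantities $q_i,\gamma_i,\psi_i,\kappa_i,\alpha_i$ are free for each agent, and $R_m^*=\infty$ if no such family exists. Thus $R_m^*$ is the best value of \eqref{Eq:Rm} available with full knowledge of the dynamics. We write the small-gain condition in dissipative form (compare \cite{Dissipativity}) through the supply
\begin{equation}\label{Eq:supply}
s_i(q,z_i)=\frac{\B_i(q,x_i)}{1+\eta}-\bar\rho_i\|x_i\|^2+\rho_i\|w_i\|^2 .
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{Thm:main}
In this setting, let Assumption~\ref{As} hold for the supply \eqref{Eq:supply}. Let $1\le m\le M$, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, and put $\xi=m\varepsilon/(MT)$. Run Algorithm~\ref{Alg:all} at accuracy $\xi/3$ with $a_i=1$ and $b_i=(1+\eta)T$, and let $\hat\delta=\hat F/\lambda_{(m)}$. Then
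\begin{equation}\label{Eq:guarantee}
\PP\big\{\delta_m\le\hat\delta\le(1+\eta)R_m^*+\varepsilon\big\}\ge1-\beta .
\end{equation}
The total number of queries, over all agents, is at most
\[
C^dN(\xi)\ln\frac2\beta\ \le\ C^dr^2\ln(2r)\,\frac{H(H+\Lip D)^d}{\eta}\Big(\frac{MT}{m\varepsilon}\Big)^{d+1}\ln\frac2\beta .
\]
\end{theorem}

\begin{remark}
No compositionality condition has to be checked afterwards: $\hat\delta$ is a valid bound even if $R_m^*=\infty$. The constants $\kappa_i$ are not confined to a finite set, as they are in \cite{Source}. By the second term in $\Gamma$, the count is also $O(\xi^{-(d+2)}\ln(2/\beta))$ uniformly in $\eta$. Hence an arbitrarily small margin can be covered at that cost.
\end{remark}

We next show that the rate is optimal. Take any interconnection in which each agent has exactly $g\ge1$ neighbors, for instance a ring. Let $x^{(1)}$ denote the first coordinate of $x\in\R^n$, and let
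\[
X_i=[0,1]^n,\qquad X_{0_i}=[0,\tfrac14]^n,\qquad X_{c_i}=\{x\in X_i:x^{(1)}\ge\tfrac34\},\qquad\lambda_i=1,\quad\rho_i=0.
\]
Let each template consist of the single function $\B(x)=\min\{1,[2x^{(1)}-\frac12]_+\}$. For $\Lip\ge2$, let $\mathfrak C$ be the class of all multi-agent AVs with these data that satisfy Assumption~\ref{As} for the supply \eqref{Eq:supply}, with $d=n(g+1)$ and $H=D=\mathcal Q=1$.

\begin{theorem}\label{Thm:lower}
Let $0<\varepsilon\le\eta^2/12$, $0<\beta\le1/20$ and $\xi=m\varepsilon/(MT)$. Put
\[
N_*=\frac1{250\,\eta\xi}\Big(\frac{\Lip}{40\,\xi}\Big)^d\ln\frac1\beta .
\]
Consider any adaptive randomized procedure that makes at most $\bar N$ queries.
\begin{itemize}
\item[(i)] If it returns a number $\hat\delta$ satisfying \eqref{Eq:guarantee} on every member of $\mathfrak C$, then $\bar N\ge N_*$. For $m=1$ this remains true if $\mathfrak C$ is restricted to independent noises.
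\item[(ii)] Suppose that on every member of $\mathfrak C$, with probability at least $1-\beta$, it returns constants $\gamma_i,\psi_i,\kappa_i,\alpha_i$ that make $\B$ an SBC for every agent and satisfy $R_m\le(1+\eta)R_m^*+\varepsilon$. Then $\bar N\ge MN_*$.
\end{itemize}
\end{theorem}

On $\mathfrak C$, Theorem~\ref{Thm:main} uses at most $C^dN_*$ queries. In this range its dependence on $M,m,T,\varepsilon,\eta,\beta$ and $\Lip$ is therefore optimal, with no logarithmic gap. Table~\ref{Tab} compares the orders in $M$. Its first row multiplies the two sample sizes of \cite[Lemma~4.3 and Theorem~5.1]{Source} and sums over the agents, with both tolerances equal to $\xi$ and both failure probabilities equal to $\beta/(2M)$.

\begin{table}[ht]
\centering
\caption{Total number of queries as a function of $M$, with all other parameters fixed.}\label{Tab}
\begin{tabular}{lcc}
\toprule
& $m=M$ & $m=1$\\
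\midrule
Sample sizes prescribed in \cite{Source} & $M^2\ln M$ & $M^{d+4}\ln M$\\
Lower bound for returning all SBCs & $M$ & $M^{d+2}$\\
Theorem~\ref{Thm:main} and its matching lower bound & $1$ & $M^{d+1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Relaxed Compositional Approach}\label{Sec:relaxed}

We now drop the small-gain condition. The relaxed approach of \cite[Section~7]{Source} does so by replacing each interaction with its worst case. We keep the interactions and use a comparison system, in the spirit of vector barrier certificates \cite{Sogokon}.

Scale each SBC so that $\lambda_i=1$, and assume $\alpha_i>0$. Define the matrix $G$ by $G_{ii}=\kappa_i$, $G_{ij}=\rho_i/\alpha_j$ for $j\in\mathcal N_i$, and $G_{ij}=0$ otherwise. Its column sums are the left sides of \eqref{Eq:SG}. With $\gamma=(\gamma_i)_i$ and $\psi=(\psi_i)_i$, put
\begin{gather*}
\mu_T=\one,\qquad\mu_k=\max\{\one,G^\top\mu_{k+1}\}\quad(1\le k<T),\qquad\mu_0=G^\top\mu_1,\\
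R_G=\mu_0^\top\gamma+\sum_{k=1}^T\mu_k^\top\psi .
\end{gather*}

\begin{theorem}\label{Thm:relaxed}
Every multi-agent AV with such SBCs satisfies $\delta_m\le R_G/m$. Conversely, fix the neighbor sets and the constants, with $0<\gamma_i<1$. The supremum of $\delta_1$ over all multi-agent AVs that have SBCs with these constants lies in $[1-e^{-R_G},R_G]$. This remains true if the noises are required to be independent.
\end{theorem}

Hence no bound on $\delta_1$ that uses only the constants and the neighbor sets can improve on $R_G$ by more than $R_G^2/2$. For large $m$, independence allows a much better bound, which comes from multiplying the certificates. Suppose that $\B_i\le H$, and define
\[
\Phi_j(\theta)=\frac1H\Big(\prod_{i=1}^M(1+HG_{ij}\theta_i)-1\Big).
\]
This is a rescaled offspring generating function of a multitype branching process. For $t>0$ let $\theta_T=t\one$ and $\theta_k=\max\{t\one,\Phi(\theta_{k+1})\}$ for $0\le k<T$.

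\begin{theorem}\label{Thm:product}
If the agents have independent noises and $\B_i\le H$ for all $i$, then
\[
\delta_m\le(1+t)^{-m}\exp\Big(\theta_0^\top\gamma+\sum_{k=1}^T\theta_k^\top\psi\Big).
\]
If, in addition, all column sums of $G$ are at most $\bar\kappa<1$ and $R_m<1$, then
\[
\delta_m\le\exp\Big(-\frac m2(1-R_m)\min\Big\{1-R_m,\ \frac{2(1-\bar\kappa)}H\Big\}\Big).
\]
\end{theorem}

\begin{remark}
Both theorems can be applied from data. Fix $\kappa_i,\alpha_i,\rho_i$, and build into $\Theta_i$ the conditions $\B_i\ge\alpha_i\|x_i\|^2$ on $X_i$ and $\B_i\ge1$ on $X_{c_i}$. Let Assumption~\ref{As} hold for $s_i=\kappa_i\B_i+\rho_i\|w_i\|^2$. Compute the $\mu_k$ for the matrix $(1+\eta)G$, and take $a=\mu_0$ and $b=(1+\eta)\sum_{k\ge1}\mu_k$. The minimizers defining $F(1+\eta)$ are SBCs with this matrix and with $R_{(1+\eta)G}=F(1+\eta)$. Theorem~\ref{Thm:all} thus gives $\delta_m\le\hat F/m$ with confidence $1-\beta$. For independent noises, using $\theta_k$ in place of $\mu_k$ gives $\delta_m\le(1+t)^{-m}e^{\hat F}$.
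\end{remark}

\noindent{\bf Case Study (continued).}
For the constants \eqref{Eq:case}, we have $\mu_k=\one$ for $k\ge1$ and $R_G>1.09$. By Theorem~\ref{Thm:relaxed}, these constants are compatible with $\delta_1>0.66$. The risk of about $1\%$ reported in \cite{Source} therefore cannot be read as a bound on $\delta_1$.

For independent noises, take $H=9/4$ and $t=1/H$, and let $y_k=H\max_j\theta_{k,j}$. Then $y_T=1$ and $y_k\le y_{k+1}+0.009\,y_{k+1}^2$. It follows that $1/y_k\ge1/y_{k+1}-0.009$, so $y_k\le10$ for all $k$. The exponent in Theorem~\ref{Thm:product} is at most $1.1\cdot40/9<4.9$, and hence $\delta_m\le e^{4.9}(9/13)^m$. In particular,
\[
\delta_{100}<10^{-13}\qquad\text{and}\qquad\delta_{26}<0.01.
\]
The first number bounds the same event as the $1\%$ of \cite{Source}.

\section{Deterministic (Multi-)Agent AVs}\label{Sec:det}

Without noise, a single query determines $h_i(\cdot,z)$, and fewer data suffice.

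\begin{theorem}\label{Thm:det}
If the agents are deterministic and $d\ge3$, then Algorithm~\ref{Alg:one} can be replaced so that Theorems~\ref{Thm:all} and~\ref{Thm:main} hold with $N(\xi)=((H+\Lip D)/\xi)^d$. On the event in \eqref{Eq:guarantee}, $\hat\delta<1$ implies $\delta_m=0$.
\end{theorem}

\section{Discussion}

Under Assumption~\ref{As}, and with prescribed collision levels and interaction gains, a compositional risk bound costs the same order of data as the evaluation of one agent at the required accuracy. In the range of Theorem~\ref{Thm:lower} this order is optimal. It is smaller by a factor $M$ than the cost of returning all certificates. We also obtained a composition rule that is sharp to first order for the risk of any collision, and exponential bounds for independent noises.

The results have limits. The algorithm returns a risk bound and not the certificates behind it. The constant $C^d$ is large, so the saving is asymptotic, and we report no numerical experiments. We do not optimize over the gains $\rho_i$, which would couple the local programs, and we do not claim that the dependence on $r$ is optimal. Finally, for $m\ge2$ the proof of Theorem~\ref{Thm:lower}(i) uses dependent noises. The optimal rate for independent noises and $m\ge2$ is left open.

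\section{Appendix}

\subsection{Additional Lemmas}

We repeatedly use the following consequence of Hoeffding's inequality, which we call the \emph{majority bound}. Among $k$ independent events, each of probability at least $3/4$, more than half occur with probability at least $1-e^{-k/8}$. If the events say that $k$ numbers lie in a given interval, then the median lies in that interval with at least this probability.

\begin{lemma}\label{Lem:mean}
Let Assumption~\ref{As} hold. Fix an agent, a point $z\in Z$, and numbers $\sigma>0$, $\tau'\in(0,1]$ and $\beta'\in(0,1)$. Put $\nu=\min\{H/(4\sigma),\mathcal Q/\sigma^2\}$. From at most
\[
(1+144\,r\nu/\tau'^2)\,\lceil8\ln(1/\beta')\rceil
\]
queries at $z$, one can compute $\hat u\in U$ with $\PP\{\Delta_\sigma(\hat u,u(z))>\tau'\}\le\beta'$.
\end{lemma}

\subsection{Proofs of Statements}

\begin{proof}[Proof of Lemma~\ref{Lem:mean}]
Write $u=u(z)$, and let $\Sigma$ be the covariance matrix of $\phi(f(z,\varsigma))$. For $q\in\Theta$ we have $q^\top\Sigma q\le\mathcal Q$. Since $0\le\B\le H$, we also have $q^\top\Sigma q\le Hq^\top u$. As $(q^\top u+\sigma)^2\ge\max\{\sigma^2,4\sigma q^\top u\}$, this gives
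\[
q^\top\Sigma q\le\nu\,(q^\top u+\sigma)^2 .
\]

Let $\bar u$ be the mean of a batch of $n'=1+\lfloor144r\nu/\tau'^2\rfloor$ samples of $\phi(f(z,\varsigma))$. Put $\chi^2=(\bar u-u)^\top\Sigma^\dagger(\bar u-u)$, where $\Sigma^\dagger$ is the pseudoinverse. Then $\EE\chi^2\le r/n'$, so $\chi^2\le4r/n'$ with probability at least $3/4$. The vector $\bar u-u$ lies in the range of $\Sigma$ almost surely. On the event just described, the Cauchy--Schwarz inequality therefore gives
\[
\frac{|q^\top(\bar u-u)|}{q^\top u+\sigma}\le\chi\sqrt\nu\le\frac{\tau'}6\qquad\text{for all }q\in\Theta .
\]
Since $|\ln(1+y)|\le2|y|$ for $|y|\le1/2$, we obtain $\Delta_\sigma(\bar u,u)\le\tau'/3$.

Take $\lceil8\ln(1/\beta')\rceil$ independent batches. Let $\hat u$ be the first batch mean that is within $2\tau'/3$ of more than half of the batch means. If there is none, take the first batch mean. By the majority bound, with probability at least $1-\beta'$ more than half of the means are within $\tau'/3$ of $u$. Each of these qualifies as $\hat u$. Moreover, any qualifying mean is within $2\tau'/3$ of one of them, because two majorities intersect. Hence $\Delta_\sigma(\hat u,u)\le\tau'$.
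\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:one}]
We may imagine that all estimates $\hat u_j(z)$ are drawn in advance and paid for when read. Call $\hat u_j(z)$ \emph{accurate} if $\Delta_\sigma(\hat u_j(z),u(z))\le\tau_j$. We first analyze the algorithm without the stopping rule. It terminates because every return to Step~2 removes a point.

If $\Delta_\sigma(\hat u_0(z),u(z))\le\tau$, then $e^{-2\tau}(h+\sigma)-\sigma\le\hat h\le h$ at $z$. Since $e^{2\tau}=1+\eta$ and $\sigma\eta=\xi/2$, this implies
\begin{equation}\label{Eq:sandwich}
\frac{h(q,z)}{1+\eta}-\frac\xi2\le\hat h(q,z)\le h(q,z)\qquad\text{for all }q\in\Theta .
\end{equation}

\emph{Lower bound on the output.} Consider the ROP with $t=1+\eta$ and with $Z$ replaced by $\mathcal Z$. The function $h/(1+\eta)-s$ is $2\Lip$-Lipschitz, and each point of $Z$ is within $\xi/(4\Lip)$ of $\mathcal Z$. So the value of this program is at least $v(1+\eta)-\xi/2$. By the Helly argument of Section~\ref{Sec:one}, it has a basis $S^*$ of at most $r+1$ points. This basis does not depend on the data.

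By \eqref{Eq:est}, all estimates at all points of $S^*$ are accurate, except with probability at most $(r+1)\sum_j\beta_j\le1/16$. In that case no point of $S^*$ fails a test, by the triangle inequality. The final set $S$ thus contains $S^*$, and \eqref{Eq:sandwich} gives
\[
\hat v(S)\ge\hat v(S^*)\ge v(1+\eta)-\xi .
\]

\emph{Upper bound on the output.} All estimates $\hat u_J(z)$, $z\in\mathcal Z$, are accurate, except with probability at most $K\beta_J\le1/16$. Each point $z$ of the final basis $S'$ has passed all tests. In the accurate case it therefore satisfies
\[
\Delta_\sigma(\hat u_0(z),u(z))\le\sum_{j=1}^J(\tau_{j-1}+\tau_j)+\tau_J\le2\sum_{j\ge0}\tau_j\le\tau .
\]
By \eqref{Eq:sandwich}, $\hat v(S)=\hat v(S')\le v(1)$.

\emph{Cost.} Since $\tau\ge\eta/3$, the number $\nu$ of Lemma~\ref{Lem:mean} satisfies $\nu/\tau^2\le36\,\Gamma(\xi)$. Also $\Gamma(\xi)\ge H/\xi\ge1/2$. Hence reading $\hat u_j(z)$ costs at most $n_0(j+1)^5$ queries, where $n_0=Cr\ln(2r)\Gamma(\xi)$. Step~1 costs at most $Kn_0$.

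A pass through Step~3 that ends at level $j$ costs at most $(r+1)n_0(j+1)^6$. Charge each interrupted pass to the point that it removes. A point is charged at most once, and it is charged at level $j$ only if it fails test $j$. For fixed $z$ and $j$, this has probability at most $\beta_{j-1}+\beta_j=3\beta_j$. The expected cost of all interrupted passes is therefore at most
\[
K\sum_{j\ge1}3\beta_j(r+1)n_0(j+1)^6\le CKn_0 .
\]
The last pass costs at most $(r+1)n_0(J+1)^6\le CrKn_0$. Finally, $\xi\le2H$ gives
\[
K\le(1+4\Lip D/\xi)^d\le\big(4(H+\Lip D)/\xi\big)^d .
\]
The expected total cost is thus at most $C^dN(\xi)$. Set the budget to $16$ times this bound. By Markov's inequality, it is exceeded with probability at most $1/16$. The three failure probabilities add up to less than $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:all}]
Write $\xi_*=\xi_{\ell^*}$, so that $\xi/16<\xi_*\le\xi/8$.

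\emph{Bias.} Consider an audit of depth $\ell^*$ and condition on its agent $i$. Call level $l$ \emph{good} if $\dist(y_l,I_i)\le\xi_l$. By Lemma~\ref{Lem:one} and the majority bound, level $l$ fails to be good with probability at most $e^{-3(\ell^*-l+1)/2}\le4^{-(\ell^*-l+1)}$.

We claim that $\dist(Y_l,I_i)\le\xi_l$ if levels $1,\dots,l$ are good. For $l=0$ this holds because $I_i\subseteq[0,2H]$. For the induction step, let $I'$ be the interval of points within $\xi_l$ of $I_i$. Since $\dist(Y_{l-1},I_i)\le2\xi_l$, the window $[Y_{l-1}-\xi_l,Y_{l-1}+\xi_l]$ contains a point $y'$ of $I'$. The projection $Y_l$ of $y_l$ onto the window lies between $y_l$ and $y'$. Both belong to $I'$, so $Y_l\in I'$, which proves the claim.

If $l$ is the first level that is not good, then
\[
\dist(Y_{\ell^*},I_i)\le\xi_{l-1}+\sum_{l'\ge l}\xi_{l'}\le4\xi_l .
\]
With $j=\ell^*-l$, it follows that
\[
\EE\big[\dist(Y_{\ell^*},I_i)\mid i\big]\le\xi_*+\sum_{j\ge0}4\cdot2^j\xi_*\cdot4^{-(j+1)}=3\xi_* .
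\]
Averaging over $i$ with the probabilities $(a_i+b_i)/\omega$ gives
\[
\dist(\EE Y_{\ell^*},\bar I)\le3\xi_*,\qquad\text{where }\bar I=\big[F(1+\eta)/\omega,\ F(1)/\omega\big].
\]

\emph{Variance.} An audit of depth $\ell$ has the law of the first $\ell$ levels of an audit of depth $\ell^*$. The expectations therefore telescope, and $\EE\hat Y=\EE Y_{\ell^*}$. Since $|Y_\ell-Y_{\ell-1}|\le\xi_\ell$,
\[
\Var\hat Y\le\sum_{j\ge0}\frac{4^j\xi_*^2}{12\cdot6^j}=\frac{\xi_*^2}4 .
\]
By Chebyshev's inequality, $\dist(\hat Y,\bar I)\le4\xi_*$ with probability at least $3/4$. By the majority bound, the same holds for $\tilde Y$ with probability at least $1-\beta$. In that case
\[
F(1+\eta)\le\hat F\le F(1)+8\omega\xi_*\le F(1)+\omega\xi .
\]

\emph{Cost.} Since $d\ge2$, definition \eqref{Eq:N} gives, for all $y>0$,
\begin{equation}\label{Eq:scaling}
8N(2y)\le N(y)\le2^{d+2}N(2y).
\end{equation}
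An audit of depth $\ell^*-j$ thus costs at most
\[
\sum_{j'\ge j}13(j'+1)\,8^{-j'}C^dN(\xi_*)\le C^d(j+1)8^{-j}N(\xi_*).
\]
Each copy of $\hat Y$ uses $12\cdot6^j$ such audits, and $\sum_j(j+1)(6/8)^j$ converges. So each copy costs at most $C^dN(\xi_*)$. Finally, $N(\xi_*)\le16^{d+2}N(\xi)$, and there are at most $C\ln(2/\beta)$ copies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Let $q_i$ attain $v_i(1+\eta)$, and put
\[
\psi_i'=\sup_{z\in Z_i}\big[h_i(q_i,z)/(1+\eta)-s_i(q_i,z)\big]_+,\qquad V(x)=\sum_i\B_i(q_i,x_i).
\]
These objects are used only in the proof. In the interconnection, $\sum_i\rho_i\|w_i\|^2=\sum_i\bar\rho_i\|x_i\|^2$. Hence $\sum_is_i(q_i,z_i)=V(x)/(1+\eta)$, and
\[
\EE[V(x(k+1))\mid x(k)=x]=\sum_ih_i(q_i,z_i)\le V(x)+(1+\eta)\sum_i\psi_i' .
\]
We have $V\ge\lambda_{(m)}$ whenever at least $m$ agents are in their collision sets. Lemma~\ref{Lem:Ville} therefore gives
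\begin{equation}\label{Eq:sound}
\lambda_{(m)}\delta_m\le\sum_i\big(\gamma_i(q_i)+(1+\eta)T\psi_i'\big)=F(1+\eta).
\end{equation}

Now take any family of SBCs admitted in the definition of $R_m^*$. By \eqref{Eq:SG} and $\B_i\ge\alpha_i\|x_i\|^2$, we have $\kappa_i\B_i+\bar\rho_i\|x_i\|^2\le\B_i/(1+\eta)$. So \eqref{Eq:drift} implies $h_i\le s_i+\psi_i$, and $v_i(1)\le\gamma_i+(1+\eta)T\psi_i$. Summing over $i$ and taking the infimum over families gives
\begin{equation}\label{Eq:complete}
F(1)\le(1+\eta)\lambda_{(m)}R_m^* .
\end{equation}

Finally, $\omega\le3MT$ and $\lambda_{(m)}\ge m$, so $\omega\xi/(3\lambda_{(m)})\le\varepsilon$. Theorem~\ref{Thm:all}, together with \eqref{Eq:sound} and \eqref{Eq:complete}, proves \eqref{Eq:guarantee}. The query count follows from $N(\xi/3)\le3^{d+2}N(\xi)$ and $\Gamma(\xi)\le H/(\eta\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
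\emph{The systems.} Put
\[
p=\frac\xi\eta,\qquad p'=p+5\xi,\qquad R=\frac{MTp}m=\frac\varepsilon\eta,\qquad R'=\frac{MTp'}m=R+5\varepsilon .
\]
Then $p'\le R'\le6\varepsilon/\eta\le1/2$. Let each $\varsigma_i$ be uniform on $[0,1)$. Given functions $p_i:Z_i\to[p,p']$, define
\[
f_i(z_i,\varsigma_i)=\begin{cases}\one&\text{if }\varsigma_i<p_i(z_i)\quad\text{(a jump)},\\ \min\{x_i,\one/4\}&\text{otherwise.}\end{cases}
\]
Then $h_i=p_i$. The supply $\B/(1+\eta)$ is $2$-Lipschitz, so the system belongs to $\mathfrak C$ whenever each $p_i$ is $\Lip$-Lipschitz.

The \emph{reference system} has $p_i\equiv p$. For it, $\B$ is an SBC with $\kappa_i=1/2$, $\alpha_i=\gamma_i=0$ and $\psi_i=p$, and this family has margin $\eta$. Hence
\begin{equation}\label{Eq:null}
(1+\eta)R_m^*+\varepsilon\le(1+\eta)R+\varepsilon=R+2\varepsilon .
\end{equation}
For $x^*\in\prod_iX_{0_i}$, let $z_i^*\in Z_i$ be its local part. For $A\subseteq\{1,\dots,M\}$, the \emph{perturbed system} $(A,x^*)$ has
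\[
p_i(z)=p+\big[5\xi-\Lip\|z-z_i^*\|_\infty\big]_+\quad(i\in A),\qquad p_i\equiv p\quad(i\notin A).
\]
Denote the laws of the procedure's transcript under these systems by $\PP_0$ and $\PP_{A,x^*}$. They depend only on the marginal laws of the noises.

\emph{An information bound.} A query reveals only whether a jump occurred. For $0\le y\le5\xi$, the Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p+y$ is at most
\[
\frac{y^2}{(p+y)(1-p-y)}\le\frac{50\xi^2}p=50\eta\xi .
\]
Draw $x^*$ uniformly from $\prod_iX_{0_i}$. Each $z_i^*$ is then uniform on $[0,1/4]^d$. So, for a fixed query $(i,z)$ with $i\in A$, we have $p_i(z)\ne p$ with probability at most $(40\xi/\Lip)^d$. Put $\iota=50\eta\xi(40\xi/\Lip)^d$, and let $\bar N_i$ be the expected number of queries to agent $i$ under $\PP_0$. The law $\PP_0$ does not depend on $x^*$. The chain rule and Fubini's theorem therefore give
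\[
\EE_{x^*}\KL(\PP_0\,\|\,\PP_{A,x^*})\le\iota\sum_{i\in A}\bar N_i .
\]
Suppose that an event $\mathcal E$ satisfies $\PP_{A,x^*}(\mathcal E)\le\beta$ for every $x^*$. By data processing, and since binary entropy is at most $\ln2$, we conclude that
\begin{equation}\label{Eq:info}
\iota\sum_{i\in A}\bar N_i\ge\PP_0(\mathcal E)\ln\frac1\beta-\ln2 .
\end{equation}
Note that $N_*=\ln(1/\beta)/(5\iota)$, and that $\beta\le1/20$ implies
\begin{equation}\label{Eq:num}
\frac{1-\beta}2\ln\frac1\beta-\ln2\ge\frac15\ln\frac1\beta .
\end{equation}

\emph{Part (i).} Let $A=\{1,\dots,M\}$ and couple the noises at each time as follows. With probability $Mp'/m=R'/T$, choose a uniformly random set of $m$ agents, and otherwise choose no agent. Draw $\varsigma_i$ uniformly from $[0,p')$ for the chosen agents, and uniformly from $[p',1)$ for the others. Each agent is chosen with probability $p'$, so each $\varsigma_i$ is uniform on $[0,1)$.

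Started at $x^*$, the perturbed system stays there until $m$ agents jump together. Since $R'^2/2\le18\varepsilon^2/\eta^2\le3\varepsilon/2$,
\[
\delta_m\ge1-(1-R'/T)^T\ge1-e^{-R'}\ge R'-R'^2/2>R+2\varepsilon .
\]
For $m=1$ and independent noises the same conclusion holds, because $\delta_1\ge1-(1-p')^{MT}\ge1-e^{-R'}$.

Let $\mathcal E=\{\hat\delta\le R+2\varepsilon\}$. By \eqref{Eq:guarantee}, $\PP_{A,x^*}(\mathcal E)\le\beta$ for every $x^*$. By \eqref{Eq:guarantee} and \eqref{Eq:null}, $\PP_0(\mathcal E)\ge1-\beta$. Now \eqref{Eq:info} and \eqref{Eq:num} give $\bar N\ge\sum_i\bar N_i\ge N_*$.

\emph{Part (ii).} The function $\B$ vanishes on $X_{0_i}$ and $\rho_i=0$. So any valid constant $\psi_i$ is at least $p_i(z_i)$ whenever $x_i\in X_{0_i}$. Let $\mathcal E_i$ be the event that the procedure returns $\psi_i\le p+4\xi$. In the system $(\{i\},x^*)$ a valid constant is at least $p+5\xi$, so $\PP_{\{i\},x^*}(\mathcal E_i)\le\beta$.

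When the procedure succeeds on the reference system, $\psi_i\ge p$ for all $i$. By \eqref{Eq:null}, we then also have $\sum_i\psi_i\le m(R+2\varepsilon)/T=M(p+2\xi)$. Hence at least half of the events $\mathcal E_i$ occur, and $\sum_i\PP_0(\mathcal E_i)\ge(1-\beta)M/2$. Apply \eqref{Eq:info} with $A=\{i\}$, sum over $i$, and use \eqref{Eq:num}. This gives $\bar N\ge MN_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:relaxed}]
Let $B(k)=(\B_i(x_i(k)))_i$. By \eqref{Eq:drift} and $\|x_j\|^2\le\B_j/\alpha_j$,
\begin{equation}\label{Eq:vector}
\EE[B(k)\mid x(k-1)]\le GB(k-1)+\psi .
\end{equation}
For $1\le k\le T$ we have $G^\top\mu_k\le\mu_{k-1}$ and $\mu_k\ge\one$. Lemma~\ref{Lem:Ville}, applied with $V_k=\sum_i\mu_{k,i}\B_i$, $c_k=\mu_k^\top\psi$ and $\lambda=m$, gives $\delta_m\le R_G/m$.

For the converse, let $A_k=\{i:\mu_{k,i}=1\}$ for $1\le k\le T$. Define $\bar y(0)=\gamma$ and $y(k)=G\bar y(k-1)+\psi$, where $\bar y(k)$ is $y(k)$ with the coordinates in $A_k$ set to zero. Then $\bar y(T)=0$. Moreover, $\mu_{k-1}$ and $G^\top\mu_k$ agree on the support of $\bar y(k-1)$. Therefore
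\[
\sum_{i\in A_k}y_i(k)+\mu_k^\top\bar y(k)=\mu_k^\top y(k)=\mu_{k-1}^\top\bar y(k-1)+\mu_k^\top\psi .
\]
Summing over $k$ gives
\begin{equation}\label{Eq:telescope}
\sum_{k=1}^T\sum_{i\in A_k}y_i(k)=R_G .
\end{equation}

Fix $\zeta\in(0,1)$ and distinct unit vectors $e_0,\dots,e_T\in\R^2$. Let
\[
X_i=\R^2,\qquad\B_i(x_i)=\alpha_i\|x_i\|^2,\qquad X_{0_i}=\{\sqrt{\gamma_i/\alpha_i}\,e_0\},\qquad X_{c_i}=\{\B_i\ge1\}.
\]
The direction of the state will record the time. Suppose that $x_i$ is a positive multiple of $e_{k-1}$, with $1\le k\le T$. Let $y>0$ be the right side of \eqref{Eq:drift}. The next state is the positive multiple of $e_k$ at which $\B_i$ takes the following value:
\begin{itemize}
\item if $i\notin A_k$, the value is $y$;
\item if $i\in A_k$, the value is $1$ with probability $\min\{1,(1-\zeta)y\}$ (a jump), and $\zeta y$ otherwise.
\end{itemize}
All other states are sent to $0$, and the agents use independent noises. The expected next value of $\B_i$ never exceeds the right side of \eqref{Eq:drift}. So $\B_i$ is an SBC with the prescribed constants.

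Until the first jump the trajectory is deterministic. Along it, the number $y$ used by agent $i$ at step $k$ equals $(GB(k-1)+\psi)_i$. Since $G\ge0$, induction shows that $B(k)\ge\bar y(k)$ and that this number is at least $y_i(k)$. By \eqref{Eq:telescope}, the probability that no jump occurs is at most $e^{-(1-\zeta)R_G}$. Every jump is a collision, so $\delta_1\ge1-e^{-(1-\zeta)R_G}$. Letting $\zeta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:product}]
Let $\theta\ge0$ and write $B=B(k-1)$. We use independence, then \eqref{Eq:vector}, and then the inequality $1+\sum_jy_j\le\prod_j(1+y_j)$ for $y_j\ge0$:
\begin{align*}
\EE\Big[\prod_i(1+\theta_iB_i(k))\,\Big|\,x(k-1)\Big]
&\le\prod_i\Big(1+\theta_i\psi_i+\sum_j\theta_iG_{ij}B_j\Big)\\
&\le e^{\theta^\top\psi}\prod_j\prod_i(1+\theta_iG_{ij}B_j).
\end{align*}
The polynomial $y\mapsto\prod_i(1+\theta_iG_{ij}y)$ has nonnegative coefficients, so it is convex on $[0,H]$. It therefore lies below its chord $1+\Phi_j(\theta)y$ there. Since $\Phi(\theta_k)\le\theta_{k-1}$, the functions
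\[
V_k(x)=\exp\Big(\sum_{l=k+1}^T\theta_l^\top\psi\Big)\prod_i\big(1+\theta_{k,i}\B_i(x_i)\big)
\]
satisfy the hypothesis of Lemma~\ref{Lem:Ville} with $c_k=0$. They are at least $(1+t)^m$ when $m$ agents are in their collision sets. On the initial set, the product in $V_0$ is at most $e^{\theta_0^\top\gamma}$. This proves the first bound.

For the second bound, take $t=\min\{1-R_m,\,2(1-\bar\kappa)/H\}$. Then
\[
\ln\big(1+H\Phi_j(t\one)\big)\le\bar\kappa Ht\le Ht-(Ht)^2/2\le\ln(1+Ht),
\]
so $\theta_k=t\one$ for all $k$. The logarithm of the first bound is then
\[
tmR_m-m\ln(1+t)\le-mt(1-R_m-t/2)\le-mt(1-R_m)/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:det}]
In place of Algorithm~\ref{Alg:one}, query each point of $\mathcal Z$ once. Return the value of the ROP with $t=1+\eta$, normalized weights, and $Z$ replaced by $\mathcal Z$. As in the proof of Lemma~\ref{Lem:one}, this value is within $\xi/2$ of $I_i$, and it costs $K\le4^d((H+\Lip D)/\xi)^d$ queries. For $d\ge3$ the new function $N$ satisfies \eqref{Eq:scaling}. The proofs of Theorems~\ref{Thm:all} and~\ref{Thm:main} therefore apply. For deterministic agents $\delta_m\in\{0,1\}$, which gives the last assertion.
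\end{proof}

\end{document}
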